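# A short proof of the asymptotic properties of the generalized information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Xu and McLeod on overfitting, consistency and underfitting of the generalized information criterion, for independent, identically distributed data and a finite list of models containing the true one. Under their identifiability and Wald conditions, all but two conclusions are read off, in almost sure form, from the sign of one limit. The other two take one inequality each. They need the likelihood ratio asymptotics that the original proof also uses, and we show that they are false without such an assumption.

**AMS 2000 subject classifications:** Primary 62F12; secondary 62J02.

**Keywords and phrases:** Information criterion, model selection, consistency, Kullback–Leibler divergence.

## Contents

1. Introduction
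2. Generalized information criterion
3. Asymptotic properties
4. Proofs
5. Conclusions

## 1. Introduction

The generalized information criterion (GIC) charges a fitted model a penalty $\alpha_n$ for each variable, where $n$ is the sample size. AIC [1] and BIC [8] are the best known cases. For $\alpha_n=o(n)$, its behaviour was studied in linear regression by Nishii [6] and Shao [9], and for general likelihoods by Nishii [7] and Sin and White [10]. Xu and McLeod [14, Theorem 3.1] allowed $\alpha_n/n$ to have any limit $r$, and found a threshold $\gamma>0$ that separates consistency from underfitting.

Theirs is the only proof of the whole theorem known to us. After a law of large numbers, it finds the random interval of penalties for which each model is selected. It then estimates and orders the endpoints of these intervals, and expresses the selection probabilities through them. The proof below needs none of these three steps. We divide the criterion by $n$ and look at the sign of its limit relative to the true model.

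Comparing each candidate with the true model is the classical method for $r=0$; see [7, 10], the brief account in [2], and the recent versions in [4, 5]. Our observation is that, if $r$ is kept in the limit, this comparison gives the whole theorem. The law of large numbers is proved by Wald's envelope argument [12], as in [14].

We assume nothing beyond what the proof in [14] uses. However, that proof uses Wilks' chi-square limit [13], which is not among its listed conditions and does not follow from them. We therefore state it explicitly, in condition C4. This condition is needed only for the chi-square bound and for consistency when $r=0$, and Section 3.1 shows that both can fail without it.

## 2. Generalized information criterion

Let $z_1,z_2,\ldots$ be independent copies of a vector $Z$, made up of a response and $d$ explanatory variables. Its density $f(z;\theta_0)$ belongs to a family indexed by $\theta\in\Theta\subset\mathbb R^m$. A model is a set $\mathcal S\subset\{1,\ldots,d\}$ of variables, with parameter set $\Theta(\mathcal S)\subset\Theta$. The true model is $\mathcal S_0$, and $\theta_0\in\Theta(\mathcal S_0)$. The candidates $\mathcal S_1,\ldots,\mathcal S_K$ form a fixed list, in nondecreasing order of size $\kappa_k=|\mathcal S_k|$.

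Let $\hat\theta_{n,k}$ maximize $l_n(\theta)=\sum_{i\le n}\log f(z_i;\theta)$ over $\Theta(\mathcal S_k)$, and put $l_{n,k}=l_n(\hat\theta_{n,k})$. For a nonrandom $\alpha_n\ge0$, the criterion is

$$\mathrm{GIC}_k=-2l_{n,k}+\alpha_n\kappa_k .$$

The selected model $\mathcal S_{k_n}$ minimizes it, with ties broken by any rule, and its size is written $\kappa(\alpha_n)$. GIC overfits when $\kappa(\alpha_n)>\kappa_0$ and underfits when $\kappa(\alpha_n)<\kappa_0$. It is consistent when $\Pr\{\mathcal S_{k_n}=\mathcal S_0\}\to1$. In terms of the likelihood ratio statistic $W_{n,k}=2(l_{n,k}-l_{n,0})$,

$$\mathrm{GIC}_k-\mathrm{GIC}_0=\alpha_n(\kappa_k-\kappa_0)-W_{n,k}. \tag{2.1}$$

A statement holds *eventually* if, with probability one, it holds for all large $n$. Its probability then tends to one.

## 3. Asymptotic properties

Put

$$L_k=\sup_{\theta\in\Theta(\mathcal S_k)}E\log f(Z;\theta),\qquad D_k=L_0-L_k,\qquad q=\kappa_K-\kappa_0 .$$

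We use the three conditions of [14] in the following form.

**C1.** $D_k>0$ for every candidate $\mathcal S_k\ne\mathcal S_0$ with $\kappa_k\le\kappa_0$.

**C2.** $\mathcal S_0$ is a candidate, and $\mathcal S_0\subset\mathcal S_K$.

**C3.** For each $k$, $\hat\theta_{n,k}$ has an almost sure limit $\theta_k^*\in\Theta(\mathcal S_k)$, and Wald's conditions [12] hold.

Only part of Wald's conditions is needed. Write $f(z;\theta,\rho)$ for the supremum of $f(z;\theta')$ over $\|\theta'-\theta\|\le\rho$. We use that $E|\log f(Z;\theta_0)|<\infty$ and that, for each $\theta$, this envelope is measurable and satisfies

$$E\log^+ f(Z;\theta,\rho)<\infty\ \text{ for small }\rho,\qquad f(Z;\theta,\rho)\downarrow f(Z;\theta)\ \text{ a.s. as }\rho\downarrow0. \tag{3.1}$$

By Jensen's inequality, $L_0=E\log f(Z;\theta_0)$ and $0\le D_k\le\infty$. Thus $D_k$ is the Kullback–Leibler divergence from the true distribution to the model $\mathcal S_k$. The threshold is

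$$\gamma=\min_{\kappa_k<\kappa_0}\frac{2D_k}{\kappa_0-\kappa_k}, \tag{3.2}$$

with $\gamma=\infty$ if no candidate is smaller than $\mathcal S_0$. By C1, $\gamma>0$. In [14], $\gamma$ is defined as the limit of the same minimum with $(l_{n,0}-l_{n,k})/n$ in place of $D_k$. Lemma 4.1 shows that the definitions agree.

Two of the conclusions also need one part each of the following condition.

**C4.** (a) $W_{n,K}$ converges in distribution to $\chi^2_q$, where $\chi^2_0=0$.

(b) If $\kappa_k>\kappa_0$ and $D_k=0$, then $\lim_{t\to\infty}\limsup_{n\to\infty}\Pr\{W_{n,k}\ge t\}=0$.

The proofs of parts (1) and (2) of the theorem in [14] both use (a). The proof of part (2) there also uses $l_{n,k}\le l_{n,K}$, and this inequality together with (a) implies (b). So C4 asks no more than the original argument does.

In regular models, C4 is supplied by Wilks' theorem [11, Theorem 16.7], which reads as follows. Suppose that $\mathcal S_k\supset\mathcal S_0$ is parametrized near $\theta_0$ by an open Euclidean set, in which $\Theta(\mathcal S_0)$ is locally an affine subspace of codimension $\kappa_k-\kappa_0$. Suppose that the model is differentiable in quadratic mean at $\theta_0$ with nonsingular Fisher information, and that $\log f(z;\cdot)$ is Lipschitz near $\theta_0$ with a square integrable constant. If both estimators are consistent, then $W_{n,k}$ converges in distribution to $\chi^2_{\kappa_k-\kappa_0}$.

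**Theorem 3.1.** *Assume C1–C3, and let $\alpha_n/n\to r\in[0,\infty]$.*

*(1) If $\alpha_n$ is bounded, then $\kappa(\alpha_n)\ge\kappa_0$ eventually, so that*

$$\Pr\{\kappa(\alpha_n)>\kappa_0\}=1-\Pr\{\kappa(\alpha_n)=\kappa_0\}+o(1).$$

*If C4(a) also holds, then*

$$\Pr\{\kappa(\alpha_n)=\kappa_0\}\le\Pr\{\chi^2_q\le\alpha_nq\}+o(1). \tag{3.3}$$

*(2) If $0<r<\gamma$, then $\mathcal S_{k_n}=\mathcal S_0$ eventually. If $r=0$, $\alpha_n\to\infty$ and C4(b) holds, then $\Pr\{\mathcal S_{k_n}=\mathcal S_0\}\to1$.*

*(3) If $r>\gamma$, then $\kappa(\alpha_n)<\kappa_0$ eventually.*

*(4) If $r=\gamma$, then $\kappa(\alpha_n)\le\kappa_0$ eventually.*

Each part gives the conclusion of the part with the same number in [14, Theorem 3.1]. There, boundedness is written $\alpha_n<\infty$ and the $o(1)$ terms are implicit. The proof is in Section 4. Parts (2) and (3) have the following immediate consequence.

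**Corollary 3.1.** *Assume C1–C3 and C4(b), and let $\alpha_n\to\infty$ with $\alpha_n/n\to r\ne\gamma$. Then GIC is consistent if and only if $r<\gamma$.*

### 3.1. An example showing that C4 is needed

This subsection is not used in the proof. Let $R_j(u)=\pm1$ according as the $j$th binary digit of $u$ is 0 or 1. On the unit cube, take the densities

$$f(y,x_1,x_2;a,b)=\{1+aR_1(y)R_1(x_1)\}\{1+bR_1(y)R_{1/b}(x_2)\},$$

where $a\in\{0,1/2\}$, $b\in B\subset\{0,1/2,1/3,\ldots\}$ and $0\in B$. The second factor is 1 when $b=0$. Omitting $x_1$ means $a=0$, and omitting $x_2$ means $b=0$. Let $\theta_0=(1/2,0)$, and let the candidates be $\mathcal S_0=\{1\}$ and $\mathcal S_K=\{1,2\}$.

The parameter set is compact. The densities are distinct, continuous in the parameter, and between $1/4$ and $9/4$. Hence Wald's conditions hold, and by his consistency theorem both estimators tend to $\theta_0$ almost surely. So C1–C3 hold, with $q=1$ and $\gamma=\infty$.

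The variables $\xi_{ij}=R_1(y_i)R_j(x_{i2})$ are independent fair signs. Since the likelihood factorizes, $W_{n,K}/2$ is the supremum of 0 and the sums

$$T_{n,j}=\sum_{i\le n}\log(1+\xi_{ij}/j)=\operatorname{artanh}(1/j)\sum_{i\le n}\xi_{ij}+\frac n2\log(1-j^{-2}),\qquad 1/j\in B.$$

*Failure of (3.3).* Let $B=\{0,1/2\}$ and $\alpha_n=2$. By the strong law, $T_{n,2}\to-\infty$, so $W_{n,K}=0$ eventually. Hence $\Pr\{\kappa(\alpha_n)=\kappa_0\}\to1$, whereas $\Pr\{\chi^2_1\le2\}<1$.

*Failure of consistency at $r=0$.* Let $B=\{0,1/2,1/3,\ldots\}$, and fix $M$. The sums $T_{n,j}$ with $j=\lceil\sqrt n\rceil+1,\ldots,\lceil\sqrt n\rceil+M$ are independent. Each tends in distribution to $N(-1/2,1)$ by the central limit theorem. With $\Phi$ the standard normal distribution function, this gives

$$\limsup_{n\to\infty}\Pr\{W_{n,K}\le2t\}\le\Phi(t+1/2)^M$$

for every $t$. As $M$ is arbitrary, $W_{n,K}\to\infty$ in probability. If $\alpha_n\to\infty$ slowly enough, then $r=0$ and $\Pr\{W_{n,K}>\alpha_n\}\to1$, so GIC overfits with probability tending to one. The mechanism is the one found by Hartigan [3] for normal mixtures.

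In fact, C4(b) cannot be weakened in any family of models. If it fails for some $k$, there are $\varepsilon>0$ and increasing integers $n_j\ge j^2$ with $\Pr\{W_{n_j,k}>jq\}\ge\varepsilon$. Put $\alpha_n=j$ for $n_j\le n<n_{j+1}$. Then $\alpha_n\to\infty$ and $r=0$, but by (2.1), $\mathcal S_k$ beats $\mathcal S_0$ with probability at least $\varepsilon$ at each $n_j$.

## 4. Proofs

One lemma is needed. It is the counterpart of [14, Lemma 4.1], and the method is Wald's [12].

**Lemma 4.1.** *Under C3, $l_{n,k}/n\to L_k$ almost surely for every candidate $\mathcal S_k$.*

*Proof of Lemma 4.1.* Fix $\theta\in\Theta(\mathcal S_k)$ and a small $\rho>0$. Eventually $\|\hat\theta_{n,k}-\theta_k^*\|\le\rho$, and then $l_n(\theta)\le l_{n,k}\le\sum_{i\le n}\log f(z_i;\theta_k^*,\rho)$. By (3.1), the summands on both sides have integrable positive parts. The strong law therefore gives, almost surely,

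$$E\log f(Z;\theta)\le\liminf_{n\to\infty}\frac{l_{n,k}}n\le\limsup_{n\to\infty}\frac{l_{n,k}}n\le E\log f(Z;\theta_k^*,\rho).$$

Along a suitable sequence of values of $\theta$, the left side tends to $L_k$. Along a sequence $\rho\downarrow0$, the right side tends to $E\log f(Z;\theta_k^*)\le L_k$, by (3.1) and monotone convergence. □

### 4.1. Proof of Theorem

By (2.1) and Lemma 4.1, almost surely,

$$\frac{\mathrm{GIC}_k-\mathrm{GIC}_0}{n}\longrightarrow g_k:=2D_k+r(\kappa_k-\kappa_0). \tag{4.1}$$

Here $\infty\cdot0=0$, and no $g_k$ of the form $\infty-\infty$ is used below. If $g_k>g_j$ for some candidate $\mathcal S_j$, then eventually $\mathcal S_k$ is not selected. Since $g_0=0$ and the list is finite, eventually no model with $g_k>0$ is selected. There are three sign checks.

**(i) Let $r<\gamma$.** Every smaller candidate has $g_k>0$ by (3.2). So does every candidate of size $\kappa_0$ other than $\mathcal S_0$, by C1. Hence eventually the selected model is $\mathcal S_0$ or has size greater than $\kappa_0$. A bounded $\alpha_n$ has $r=0<\gamma$, so this proves the first assertion of (1).

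**(ii) Let $r>0$.** Every larger candidate has $g_k\ge r>0$, so $\kappa(\alpha_n)\le\kappa_0$ eventually. As $\gamma>0$, this proves (4). Together with (i), it proves (2) for $r>0$.

**(iii) Let $r>\gamma$.** A candidate $\mathcal S_j$ attaining the minimum in (3.2) has $g_j=(\kappa_0-\kappa_j)(\gamma-r)<0$, while $g_k\ge0$ whenever $\kappa_k\ge\kappa_0$. This proves (3).

The two assertions that use C4 remain. Both have $r=0$, so (i) applies, and eventually no model with $D_k>0$ is selected. By (2.1), a larger model $\mathcal S_k$ can be selected only if $W_{n,k}\ge\alpha_n$. Thus

$$\Pr\{\mathcal S_{k_n}\ne\mathcal S_0\}\le\sum_{k:\ \kappa_k>\kappa_0,\ D_k=0}\Pr\{W_{n,k}\ge\alpha_n\}+o(1).$$

Under C4(b) this tends to zero when $\alpha_n\to\infty$, which completes (2).

Finally, $\mathcal S_0$ can be selected only if $\mathrm{GIC}_0\le\mathrm{GIC}_K$. By (i) and (2.1),

$$\Pr\{\kappa(\alpha_n)=\kappa_0\}\le\Pr\{W_{n,K}\le\alpha_nq\}+o(1).$$

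For $q\ge1$, C4(a) turns this into (3.3), because distribution functions converge uniformly when the limit distribution function is continuous. For $q=0$, (3.3) is trivial. □

## 5. Conclusions

Under C1–C3, the threshold theorem of Xu and McLeod comes down to the sign of $2D_k+r(\kappa_k-\kappa_0)$. Larger models lose to the true model when $r>0$, and some smaller model beats it when $r>\gamma$. These conclusions hold almost surely, and they need neither differentiability nor a candidate that contains all the others.

When $r=0$, the larger models with $D_k=0$ tie with the true model in the limit (4.1). This is the only case in which the theorem needs the distribution of the likelihood ratio, and Section 3.1 shows that some assumption on it is then unavoidable.
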